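\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\T}{^{\intercal}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The critical order of alternating cyclic extrapolations for nonsymmetric mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how high the order of an alternating cyclic
extrapolation (ACX) can be when the Jacobian $J$ of the mapping is not
symmetric. If the numerical range of $I-J$ lies in a sector of half-angle
$\theta$, the answer is $\theta^{-1}2^{\pi/(2\theta)}$, up to absolute
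constant factors. Below this level, every sequence of orders converges
Q-linearly in every dimension. Above it, a single high order in a cycle can
make the extrapolation of a linear contraction diverge. Squared and cubic
extrapolations reduce the Euclidean error at every step if $\theta<\pi/3$.
Applied to cyclic projections started in the last subspace, they converge for
up to six subspaces and can diverge for nine.
\end{abstract}

\section{Introduction}

Let $F:\R^n\rightarrow\R^n$ be a mapping with a fixed point $x^*$, and write
$\Delta^0x=x$ and $\Delta^px=\Delta^{p-1}F(x)-\Delta^{p-1}x$. The alternating
cyclic extrapolation method (ACX) of \citet{LS} searches for $x^*$ with the
iteration
\begin{equation}
x_{k+1}=\sum_{i=0}^{p}\binom{p}{i}\sigma_k^{i}\Delta^ix_k,\qquad
\sigma_k=\frac{|\ip{\Delta^px_k}{\Delta^{p-1}x_k}|}{\nm{\Delta^px_k}^2},
\label{eq:ACX}
\end{equation}
where $\nm{\cdot}$ is the Euclidean norm. The order $p\geq2$ changes with $k$.
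If it runs through a cycle $(p_1,\dots,p_P)$, the scheme is called
ACX$^{p_1,\dots,p_P}$. The method descends from the step lengths of
\citet{BB}, their repeated use by \citet{Friedlander} and \citet{RS}, and the
SQUAREM schemes of \citet{VR}.

Consider a linear mapping $F(x)=x-(Ax-b)$. If $A$ is symmetric positive
definite, \citet{LS} proves that every cycle converges, with a bound on the
rate that does not depend on the orders. Recent work on related step lengths
also assumes symmetry. \citet{YY} obtain the sharp worst-case rate of the
Barzilai--Borwein method. \citet{Gu} shows that cyclic steepest descent
converges doubly exponentially from almost every point once each step is
repeated often enough. In exact arithmetic, nothing in this theory discourages
high orders.

Many mappings to which ACX is applied are not symmetric, however. Products of
projections, alternating least squares and the EM algorithm all appear among
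the experiments of \citet{LS}, who argues informally that the symmetric case
describes any mapping near its fixed point. Much less is known without
symmetry. A minimal residual step, used once, is safe whenever $A+A\T$ is
positive definite \citep{EES}. \citet{DLL} analyze the Barzilai--Borwein
method for nonsymmetric systems in two variables. Neither result concerns the
feature that distinguishes ACX, and the following question does not seem to
have been asked: \emph{how high can the order be for a given amount of
asymmetry?}

Asymmetry will be measured by the half-angle $\theta$ of the smallest sector
around the positive axis that contains the numerical range of $A$. A rough
count suggests the answer. The step length is a Rayleigh quotient of $A^{-1}$.
For a symmetric matrix, it cannot exceed the largest inverse eigenvalue. For a
nearly symmetric matrix it can, by an amount that grows slowly with the
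dimension, an effect related to the one found by \citet{Kahan}. In dimension
$n$, the excess can be a factor of about $n^{2\theta/\pi}$, and a factor of two
is enough to amplify every eigencomponent of the error. Such a step is
repeated forever if it leaves the direction of the error unchanged. This
happens when $(1-\sigma\lambda)^p$ has the same value at all eigenvalues
$\lambda$, and the sector has room for about $\theta p$ such eigenvalues.
Solving $(\theta p)^{2\theta/\pi}=2$ for $p$ gives
\begin{equation}
N(\theta)=\frac{2^{\pi/(2\theta)}}{\theta}.\label{eq:N}
\end{equation}

The main result is that (\ref{eq:N}) is correct up to absolute constant
factors, whatever the dimension and however the orders are alternated.
Equivalently, a cycle whose largest order is $p$ tolerates angles up to a
critical value $\theta^*$ with
\begin{equation}
\frac{\pi}{2\theta^*}=\log_2p-\log_2\log_2p+O(1).\label{eq:law}
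\end{equation}

Section \ref{sec:setting} sets the notation. Section \ref{sec:conv} proves
convergence below the critical order and gives an explicit guarantee for the
orders 2 and 3 used in practice. Section \ref{sec:div} constructs divergent
examples above the critical order. Section \ref{sec:app} translates these
results into numbers of subspaces for the method of alternating projections.

\section{Cyclic extrapolations of nonsymmetric mappings}\label{sec:setting}

For a real matrix $A$, let $H(A)=(A+A\T)/2$ and $K(A)=(A-A\T)/2$. If $H(A)$ is
positive definite, define the angle
\[
\angle A=\max_{0\neq w\in\mathbb{C}^n}|\arg w^\dagger Aw|\in[0,\pi/2),
\]
where $\dagger$ is the conjugate transpose. Any statement about $\angle A$
includes the condition $H(A)\succ0$. The angle is continuous in $A$ and is
unchanged by inversion or positive scaling. The angle of a direct sum is the
largest angle of its blocks. With $H=H(A)$ and $K=K(A)$, we have
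$\tan\angle A=\nm{H^{-1/2}KH^{-1/2}}$. Since $H^{-1/2}AH^{-1/2}$ is the
identity plus a skew-symmetric matrix, it follows that
\begin{align}
\cos^2(\angle A)\,\ip{Af}{g}^2&\leq\ip{Af}{f}\ip{Ag}{g}
&&\text{for all }f,g\in\R^n,\label{eq:CS}\\
\cos^2(\angle A)&=\det H/\det A&&\text{if }n\leq3.\label{eq:det}
\end{align}

For $F(x)=x-(Ax-b)$ and $e_k=x_k-x^*\neq0$, iteration (\ref{eq:ACX}) becomes
\begin{equation}
e_{k+1}=(I-\sigma_kA)^pe_k,\qquad
\sigma_k=\frac{\ip{A^{-1}v}{v}}{\nm{v}^2},\qquad v=A^pe_k.\label{eq:lin}
\end{equation}
Multiplying $A$ by a positive number does not change the errors. After
multiplication by a small number, $F$ is a strict Euclidean contraction and
all step lengths exceed one. Every counterexample below can therefore be made
a contraction on which the safeguard $\max(1,\sigma_k)$ of \citet{LS} is never
active.

The location of the eigenvalues does not by itself restrict the order. If $A$
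is normal with $H(A)\succ0$, every cycle converges by the argument of
\citet{Raydan}. Indeed, use a unitary eigenbasis ordered so that
$\mu_i=\re(1/\lambda_i)$ is nonincreasing. Then $\sigma_k$ is an average of the
$\mu_i$ with weights $|\lambda_i|^{2p}|e_k^{(i)}|^2$, and
$|1-\sigma\lambda_i|<1$ for $0<\sigma<2\mu_i$. Suppose that the components
before the $i$th tend to zero, and fix $\varepsilon>0$. Every sufficiently late
step with $|e_k^{(i)}|\geq\varepsilon$ has $\sigma_k\in[\mu_n,3\mu_i/2]$ and
shrinks this component by a fixed factor. Other steps enlarge it by at most a
factor independent of $\varepsilon$. Hence it tends to zero as well.

Nonnormal matrices will be handled through their principal logarithms and
powers. For a complex matrix $Y$ with no eigenvalue in $(-\infty,0]$ and for
$0<\alpha<1$,
\begin{equation}
\begin{aligned}
\log Y&=\int_0^\infty\left[(1+t)^{-1}I-(Y+tI)^{-1}\right]dt,\\
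Y^\alpha&=\frac{\sin\pi\alpha}{\pi}\int_0^\infty
t^{\alpha-1}\left[I-t(Y+tI)^{-1}\right]dt.
\end{aligned}
\label{eq:int}
\end{equation}
Write $\im Y=(Y-Y^\dagger)/(2i)$. If $\im Y\succeq0$, then
$\im(Y+tI)^{-1}\preceq0$. Thus
\begin{equation}
\im Y\succeq0\quad\Longrightarrow\quad
\im\log Y\succeq0\ \text{ and }\ \im Y^\alpha\succeq0.\label{eq:pick}
\end{equation}

\section{Convergence of ACX}\label{sec:conv}

\subsection*{Arbitrary orders}

Two lemmas are needed. Like the later ones, they are proved in the appendix.
The first limits how far the effect of one multiplication can exceed the
average effect of $d$ multiplications. It is an inequality of
Landau--Kolmogorov type, in the line of those of \citet{Kato71} and
\citet{Chernoff} for dissipative operators. What matters here is the exponent
$2\theta/\pi$.

\begin{lemma}\label{lem:moment}
Let $\angle X\leq\theta$ with $0<\theta\leq1$, and let $d\geq1/\theta$. Every
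real unit vector $v$ satisfies
\[
\nm{Xv}\leq(5\theta d)^{2\theta/\pi}\,\nm{X^dv}^{1/d}.
\]
\end{lemma}

The factor in Lemma \ref{lem:moment} can be paid only once, since a second use
would halve the exponent in (\ref{eq:N}). The rest of the proof therefore takes
place in a norm for which this loss does not occur. It is a Gaussian version
of the square function norms of \citet{McIntosh}. Given $s\geq1/\theta$, define
\[
\nm{y}_G^2=\mathbb{E}\,\nm{A^{it}y}^2,\qquad\Lambda=\ee^{\theta s},
\]
where $t$ is a centered normal variable with variance $s/(4\theta)$. By the
symmetry of $t$, this norm comes from a real inner product
$\ip{\cdot}{\cdot}_G$.

\begin{lemma}\label{lem:norm}
Let $\angle A\leq\theta$, and let $X$ be a positive multiple of $A$ or of
$A^{-1}$. Then $X$ has angle at most $\theta$ in the inner product
$\ip{\cdot}{\cdot}_G$. Moreover, $\Lambda^{-1}\nm{y}\leq\nm{y}_G\leq\Lambda\nm{y}$
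for all $y$, and
\begin{equation}
\nm{X^xy}_G\leq\ee^{\theta x(d-x)/s}\,\nm{y}_G^{1-x/d}\,\nm{X^dy}_G^{x/d}
\qquad(0\leq x\leq d).\label{eq:interp}
\end{equation}
\end{lemma}

We also use the theorem of \citet{CP}: for an operator $X$ on a
finite-dimensional inner product space and a function $f$ analytic near its
numerical range $W(X)$, the operator norm of $f(X)$ is at most
$(1+\sqrt2)\max_{W(X)}|f|$.

\begin{theorem}\label{thm:conv}
There is an absolute constant $c>0$ with the following property. If
$0<\theta<\pi/2$ and $\angle A\leq\theta$, there are a norm and a number $q<1$
such that every ACX step of order $2\leq p\leq cN(\theta)$ multiplies the norm
of the error by at most $q$. In particular, every sequence of such orders,
periodic or not, converges Q-linearly in this norm.
\end{theorem}

\begin{proof}
Let $s=\lfloor\ee^{-32}N(\theta)\rfloor$. For all sufficiently small $\theta$,
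\begin{equation}
\theta\leq1/2,\qquad\theta s\geq1,\qquad s\leq\theta\Lambda,\label{eq:small}
\end{equation}
because $\theta s$ grows exponentially in $1/\theta$ while
$\log(s/\theta)=O(1/\theta)$. Choose $c\leq\ee^{-32}$ so small that
$cN(\theta)\geq2$ implies (\ref{eq:small}). We will show that any step of order
$2\leq p\leq s$ strictly decreases $\nm{A^{-3s}e_k}_G$. The step is continuous
and homogeneous in $e_k\neq0$, and there are finitely many orders, so
compactness then provides $q$.

Let $v$ be the unit vector in the direction of $A^pe_k$, and set
\[
X=2(\sigma_kA)^{-1},\qquad d=3s+p-1\in[3s,4s].
\]
By (\ref{eq:lin}), $\ip{Xv}{v}=2$. For $0\leq j\leq p$, define
\[
y_j=(I-2X^{-1})^jX^dv,\qquad w_j=Xy_j.
\]
Up to a common positive factor, $w_0=A^{-3s}e_k$ and $w_p=A^{-3s}e_{k+1}$.
Since $w_{j+1}=w_j-2y_j$,
\begin{equation}
\nm{w_0}_G^2-\nm{w_p}_G^2
=4\sum_{j=0}^{p-1}\left(\ip{Xy_j}{y_j}_G-\nm{y_j}_G^2\right).\label{eq:tele}
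\end{equation}
Three estimates will show that this sum is positive.

First, the ratio $R=\nm{X^dv}_G/\nm{v}_G$ is large. We have $\nm{Xv}\geq2$ and
$5\theta d\leq20\theta s\leq\ee^{-29}2^{\pi/(2\theta)}$. Lemma
\ref{lem:moment} gives $\nm{X^dv}\geq\exp(58\theta d/\pi)\geq\Lambda^{55}$. By
Lemma \ref{lem:norm},
\begin{equation}
R\geq\Lambda^{53}.\label{eq:R}
\end{equation}

Second, every real vector $y$ satisfies
\begin{equation}
\ip{Xy}{y}_G-\nm{y}_G^2\geq\theta\nm{y}_G^2-\Lambda^7\nm{X^{-s}y}_G^2.
\label{eq:gain}
\end{equation}
This is clear if $\ip{Xy}{y}_G\geq\ee^{\theta}\nm{y}_G^2$. Otherwise, apply
(\ref{eq:CS}) to $X$ in the inner product $\ip{\cdot}{\cdot}_G$, with
$f=X^{-1}y$ and $g=y$. It gives
\[
\nm{X^{-1}y}_G\geq\ee^{-\theta}\cos^2\theta\,\nm{y}_G\geq\ee^{-2\theta}\nm{y}_G.
\]
By (\ref{eq:interp}) for $X^{-1}$, the left side is at most
$\ee^\theta\nm{y}_G^{1-1/s}\nm{X^{-s}y}_G^{1/s}$. Hence
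$\nm{y}_G\leq\Lambda^3\nm{X^{-s}y}_G$. Inequality (\ref{eq:gain}) follows
because $\ip{Xy}{y}_G\geq0$ and $1+\theta\leq\Lambda$.

Third, the last term of (\ref{eq:gain}) is small when $y=y_j$. Put
$r=d-s\in[2s,3s]$, so that $X^{-s}y_j=X^{r-j}(X-2I)^jv$. If
$|\arg z|\leq\theta$, then
\[
|z(z-2)|\leq|z|\,\bigl||z|-2\bigr|+\theta|z|^2\leq(1+\theta)\max(1,|z|)^2.
\]
As $2j\leq2s\leq r$, we get $|z^{r-j}(z-2)^j|\leq\Lambda\max(1,|z|)^r$. Let
$\ell=\lceil\theta r\rceil\leq4\theta s$. The argument of $z^{r/\ell}$ is at
most one in absolute value, so $|1+z^{r/\ell}|^\ell\geq\max(1,|z|)^r$. The
function
\[
f(z)=z^{r-j}(z-2)^j(1+z^{r/\ell})^{-\ell}
\]
is thus bounded by $\Lambda$ on the sector. The theorem of Crouzeix and
Palencia gives $\nm{f(X)}_G\leq(1+\sqrt2)\Lambda\leq\Lambda^2$. Expanding
$(I+X^{r/\ell})^\ell$ and using $2^\ell\leq\Lambda^3$, we obtain
\[
\nm{X^{-s}y_j}_G\leq\Lambda^5\max_{0\leq x\leq r}\nm{X^xv}_G.
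\]
For $x\leq r$ we have $1-x/d\geq1/4$ and $x(d-x)\leq4s^2$. Since $R\geq1$,
(\ref{eq:interp}) bounds the maximum by $\Lambda^4R^{-1/4}\nm{y_0}_G$. Therefore
\begin{equation}
\nm{X^{-s}y_j}_G\leq\Lambda^9R^{-1/4}\nm{y_0}_G.\label{eq:loss}
\end{equation}

Insert (\ref{eq:gain}) and (\ref{eq:loss}) in (\ref{eq:tele}), keeping the
positive term only for $j=0$. With (\ref{eq:small}) and (\ref{eq:R}),
\[
\nm{w_0}_G^2-\nm{w_p}_G^2
\geq4\left(\theta-s\Lambda^{25}R^{-1/2}\right)\nm{y_0}_G^2
\geq4\theta\left(1-\Lambda^{-1/2}\right)\nm{y_0}_G^2>0.
\]
\end{proof}

\subsection*{Squared and cubic extrapolations}

The constant in Theorem \ref{thm:conv} is too small to be useful for low
orders. For these, two polynomial identities give a much stronger statement.
Define
\[
\kappa=\left[\lambda_{\min}(H(A))\,\lambda_{\min}(H(A^{-1}))\right]^{-1},
\]
which is the usual condition number when $A$ is symmetric.

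\begin{theorem}\label{thm:low}
Let $\angle A<\pi/3$ and $\eta=1-\tan(\angle A)/\sqrt3$. Every ACX step of
order $2$ or $3$ satisfies
\[
\nm{e_{k+1}}^2\leq\left(1-\frac{\eta}{6\kappa}\right)\nm{e_k}^2.
\]
For every $\theta>\pi/3$, there is a $2\times2$ matrix with $\angle A<\theta$
for which a step of order $2$ can increase the Euclidean error.
\end{theorem}

\begin{proof}
Let $B=(\sigma_kA)^{-1}$ and $v=B^{-p}e_k$. Then $e_k=B^pv$,
$e_{k+1}=(B-I)^pv$, and $\delta=\ip{Bv}{v}-\nm{v}^2$ is zero. Write
$[f]=\ip{Bf}{f}^{1/2}$, which is a norm, and
\[
S(f,g)=[f]^2+3[g]^2+\ip{Bf}{g}-\ip{f}{Bg}.
\]
For $w=f+i\sqrt3g$, we have
$S(f,g)=\re(w^\dagger Bw)-\im(w^\dagger Bw)/\sqrt3$. Hence
\begin{equation}
S(f,g)\geq\eta\left([f]^2+3[g]^2\right).\label{eq:S}
\end{equation}
Let $D_p=\nm{B^pv}^2-\nm{(B-I)^pv}^2$ and
\[
f_0=(4B-3I)v,\qquad f_1=(3B^2-4B+2I)v,\qquad f_2=(8B-7I)v.
\]
The following identities hold for every real $B$ and $v$. Table \ref{tab:id}
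lists the expansion of each term.
\begin{align*}
D_2&=\delta+\tfrac14S(f_0,v),\\
D_3&=\tfrac54\delta+\nm{(B^2-B+\tfrac12I)v}^2
+\tfrac23S(f_1,Bv-v)+\tfrac1{48}S(f_2,v).
\end{align*}

\begin{table}[htbp]
\centering
\caption{Coefficients of $g_{ij}=\ip{B^iv}{B^jv}$ in the two identities}
\label{tab:id}
\small
\[
\begin{array}{lrrrrrrrrr}\hline
&g_{00}&g_{10}&g_{11}&g_{20}&g_{21}&g_{22}&g_{30}&g_{31}&g_{32}\\\hline
\delta&-1&1&0&0&0&0&0&0&0\\
S(f_0,v)&0&12&-16&-8&16&0&0&0&0\\
\nm{(B^2-B+I/2)v}^2&1/4&-1&1&1&-2&1&0&0&0\\
S(f_1,Bv-v)&0&7&-13&-9&28&-15&3&-9&9\\
S(f_2,v)&0&52&-64&-48&64&0&0&0&0\\\hline
D_2&-1&4&-4&-2&4&0&0&0&0\\
D_3&-1&6&-9&-6&18&-9&2&-6&6\\\hline
\end{array}
\]
\end{table}

Now $4Bv=f_0+3v$ and $3B^2v=f_1+\frac12f_2+\frac32v$. The triangle and
Cauchy--Schwarz inequalities, followed by (\ref{eq:S}), give
\begin{align*}
16[Bv]^2&\leq4\left([f_0]^2+3[v]^2\right)\leq16D_2/\eta,\\
9[B^2v]^2&\leq\left(\tfrac32+12+36\right)
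\left(\tfrac23[f_1]^2+\tfrac1{48}[f_2]^2+\tfrac1{16}[v]^2\right)
\leq\tfrac{99}{2}D_3/\eta.
\end{align*}
In both cases, $D_p\geq\frac\eta6[B^{p-1}v]^2=\frac\eta6\sigma_k\ip{Ae_k}{e_k}$.
The first claim follows from $\sigma_k\geq\lambda_{\min}(H(A^{-1}))$.

For the second claim, take $1/8<h<1/2$ and
\[
A^{-1}=\begin{pmatrix}1&-\sqrt2\\1/\sqrt2&h\end{pmatrix},\qquad
A^2e_k=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Then $\sigma_k=1$ and $D_2=2h-1<0$. By (\ref{eq:det}),
$\cos^2\angle A=(h-1/8)/(h+1)$, which tends to $1/4$ as $h\rightarrow1/2$.
\end{proof}

Both theorems extend locally to a nonlinear mapping that is differentiable at
$x^*$, with $A=I-F'(x^*)$. For each fixed $i\geq1$,
$\Delta^ix=(-A)^ie+o(\nm{e})$. Since $A$ is invertible, the step length differs
from its linear counterpart by $o(1)$ and the new error by $o(\nm{e})$. The
linear step is a strict contraction of the error in a fixed norm, so the
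nonlinear one is also a strict contraction near $x^*$.

\section{Divergence of ACX}\label{sec:div}

The counterexamples start from a matrix on which one overlong step reproduces
itself. Call $A$ a \emph{seed of order $p$} if it has simple eigenvalues,
$H(A)\succ0$, and
\[
(I-A)^p=\rho I\ \text{ for some real $\rho$ with }|\rho|>1,\qquad
\lambda_{\max}(H(A^{-1}))>1.
\]
The eigenvalues of a seed satisfy $|1-\lambda|>1$, that is,
$\re(1/\lambda)<1/2$. So $H(A^{-1})-I$ has negative trace and is indefinite.
Some error therefore has step length exactly one, and ACX$^p$ multiplies it by
$\rho$ at every step. The next lemma shows that neither alternating the orders
nor perturbing the starting point removes the problem.

\begin{lemma}\label{lem:seed}
Let $A_0$ be a seed of order $p$ with $\angle A_0<\theta<\pi/2$.
\begin{enumerate}
\item[(i)] For every cycle containing $p$, there are a matrix $A$ with
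$\angle A<\theta$ and a starting point from which the error grows
geometrically.
\item[(ii)] For $A=A_0\oplus A_0\oplus A_0$, the error of ACX$^p$ grows
geometrically from a nonempty open set of starting points.
\end{enumerate}
\end{lemma}

Seeds will be obtained from a real version of Liv\v{s}ic's triangular model.
Take a finite set of numbers in the open right half-plane that is closed under
conjugation. To a real member $z$, attach the $1\times1$ block $(z)$ and the
vector $(\sqrt z)$. To a pair $z,\bar z$, attach the block and the vector
\[
D(z)=\begin{pmatrix}2\re z&-|z|\\|z|&0\end{pmatrix},\qquad
\begin{pmatrix}\sqrt{2\re z}\\0\end{pmatrix}.
\]
Call the vectors $u_1,u_2,\dots$, and let $u$ be their concatenation. The
\emph{model matrix} $C$ is block upper triangular, with these diagonal blocks
and with $2u_iu_j\T$ in position $(i,j)$ for $i<j$. Its eigenvalues are the
given numbers and $H(C)=uu\T$. Thus $\lambda_{\max}(H(C))$ is the sum of all
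their real parts.

\begin{theorem}\label{thm:div}
Fix a cycle of orders and $0<\theta<\pi/2$. In each of the following cases,
there are a matrix with $\angle A<\theta$ and a starting point from which the
error of ACX grows geometrically.
\begin{enumerate}
\item[(a)] The cycle contains an order
$p>\frac{\pi^2}{4\theta}\left(2^{\pi/(2\theta)}+1\right)$. This holds in
particular if $p\geq4N(\theta)$.
\item[(b)] The cycle contains the order $3$ and
$\theta>\arccos(1/\sqrt8)\approx69.3^\circ$.
\item[(c)] The cycle is arbitrary and $\theta$ is close enough to $\pi/2$.
\end{enumerate}
If the cycle consists of a single order $p\geq3$, the matrix can be chosen so
that these starting points fill an open set.
\end{theorem}

\begin{proof}
Except for the purely squared scheme, it suffices by Lemma \ref{lem:seed} to
find a seed.

(a) The inequality on $p$ survives a small decrease of $\theta$, so a seed of
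angle at most $\theta$ is enough. Let $\alpha=2\theta/\pi$ and $\psi_j=\pi j/p$.
For the integers $j$ with $|\psi_j|<\theta$, set
\[
\lambda_j=1+r\ee^{2i\psi_j},\qquad z_j=\lambda_j^{-1/\alpha}.
\]
At $r=1$ we have $\lambda_j=2\cos(\psi_j)\ee^{i\psi_j}$. Hence
$|\arg\lambda_j|<\theta$, $\re z_j>0$, and
\begin{equation}
\sum_j\re z_j\geq2^{-1/\alpha}\sum_j\cos\frac{\psi_j}{\alpha}
\geq2^{-1/\alpha}\left(\frac{2\alpha p}{\pi}-1\right)>1.\label{eq:trace}
\end{equation}
The second inequality compares the sum of an even unimodal function with its
integral, and the third is the hypothesis. Fix $r>1$ so close to one that the
strict inequalities persist. Let $C$ be the model matrix of the $z_j$, and put
$B=C^\alpha$ and $A=B^{-1}$. The eigenvalues of $A$ are the distinct numbers
$\lambda_j$, so $(I-A)^p=(-r)^pI$.

It remains to use two known properties of fractional powers
\citep{Kato61,RMF}, whose proofs are short. Applying (\ref{eq:pick}) to $iC$
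and taking complex conjugates gives
\[
\sin\theta\,H(B)\pm i\cos\theta\,K(B)\succeq0.
\]
A null vector of $H(B)$ would then be a null vector of $K(B)$, hence of the
invertible matrix $B$. So $H(B)\succ0$ and $\angle A\leq\theta$. Next, with
$H_t=H(C)+tI$,
\[
H\left((C+tI)^{-1}\right)=\left(H_t+K(C)\T H_t^{-1}K(C)\right)^{-1}\preceq H_t^{-1}.
\]
By (\ref{eq:int}), $H(B)\succeq H(C)^\alpha$. Together with (\ref{eq:trace}),
this gives $\lambda_{\max}(H(B))>1$.

(b) For $0<h<1/4$, let
\[
B=\begin{pmatrix}1&-a&0\\a&h&-a'\\0&a'&h\end{pmatrix},\qquad
a=\sqrt{2/3},\quad a'=\sqrt{1/3-h^2}.
\]
With $t=1+2h$, its characteristic polynomial is $z^3-tz^2+tz-t/3$. Hence the
numbers $1-1/z$, for eigenvalues $z$, are the three cube roots of
$\rho=1-3/t<-1$, and $(I-B^{-1})^3=\rho I$. By (\ref{eq:det}),
$\cos^2\angle B=3h^2/t$, which tends to $1/8$ as $h\rightarrow1/4$. Fix $h$
with $\angle B<\theta$. Let $T$ be the identity with a small $\varepsilon>0$
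added in position $(1,2)$. The $(1,1)$ entry of $TBT^{-1}$ is
$1+\varepsilon a$, so the inverse of this matrix is a seed of angle less than
$\theta$.

(c) If the cycle contains an order $p\geq3$, use the construction in (a). At
$r=1$, each of $\re z_{-1}$, $\re z_0$ and $\re z_1$ tends to $1/2$ as
$\theta\rightarrow\pi/2$. So $\sum_j\re z_j>1$ for $\theta$ near $\pi/2$, which
is all the construction requires. For ACX$^2$, an example in dimension four
with two alternating step lengths is given in the appendix.
\end{proof}

Define the critical angle $\theta^*$ of a cycle as the supremum of the $\theta$
for which it converges from every point, in every dimension, whenever
$\angle A\leq\theta$. Theorems \ref{thm:conv} and \ref{thm:div} show that
$0<\theta^*<\pi/2$ and that the largest order $p$ of the cycle satisfies
\[
cN(\theta^*)\leq p\leq4N(\theta^*).
\]
Taking logarithms gives (\ref{eq:law}). For schemes with a single order, the
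same law holds if convergence is required only from almost every point.

\section{Application to alternating projections}\label{sec:app}

Let $M_1,\dots,M_m$ be subspaces of a Euclidean space, with orthogonal
projections $\Pi_1,\dots,\Pi_m$ and intersection $M$. The mapping
$F=\Pi_m\cdots\Pi_1$ is used to compute the projection $x^*$ of $x_0$ onto $M$.
Assume that $x_0\in M_m$, as is the case after one preliminary mapping. The
errors then stay in $V=M_m\cap M^\perp$, and the relevant matrix is the
restriction of $I-F$ to $V$.

Numerical ranges of products of projections are known to lie in sectors with
vertex one; see \citet{DD} and \citet{BS}. Their union was determined by
\citet{Swartworth}. The first half of the next lemma is a version of these
bounds. The second half is needed to transfer the counterexamples, because it
realizes an entire matrix.

\begin{lemma}\label{lem:proj}
Let $m\geq3$ and $\theta_m=\pi/2-\pi/m$. If $V\neq\{0\}$, the restriction of
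$I-F$ to $V$ has angle less than $\theta_m$. Conversely, if
$\angle A<\theta_m$, then for every small $\varepsilon>0$ there are $m$
subspaces for which this restriction, in an orthonormal basis, equals
$\varepsilon A$.
\end{lemma}

\begin{theorem}\label{thm:proj}
Apply ACX to $F=\Pi_m\cdots\Pi_1$ with $x_0\in M_m$.
\begin{enumerate}
\item[(a)] If $m\leq6$, every sequence of orders in $\{2,3\}$ converges
Q-linearly to $x^*$ in the Euclidean norm.
\item[(b)] If $m=7$, a squared step can increase the distance to $x^*$.
\item[(c)] If $m=9$, every cycle containing the order $3$ can diverge. This
includes ACX$^{3,2}$ and ACX$^{3,3,2}$.
\item[(d)] If $m=3$, every cycle containing an order $p\geq43$ can diverge.
\item[(e)] Every cycle can diverge if $m$ is large enough.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), repeat the last subspace until $m=6$. Since $\theta_6=\pi/3$, Lemma
\ref{lem:proj} and Theorem \ref{thm:low} apply. The other parts follow from the
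converse in Lemma \ref{lem:proj}, the scale invariance of (\ref{eq:lin}), and
Theorems \ref{thm:low} and \ref{thm:div}. Indeed, $\theta_7>\pi/3$,
$\theta_9=70^\circ$ and $\theta_m\rightarrow\pi/2$. At $\theta_3=\pi/6$, the
bound in Theorem \ref{thm:div}(a) is $27\pi/2<43$.
\end{proof}

An arbitrary starting point is covered by appending the whole space as a last
subspace, so (a) holds from any point when $m\leq5$. It also holds with the
safeguard $\max(1,\sigma_k)$, since a step of length one is $F^p$, a strict
contraction on $V$. This proves convergence for the regression with three sets
of fixed effects in \citet{LS}, which lies outside the symmetric theory.

\section{Discussion}

For symmetric mappings, the order of an ACX step has no bearing on whether the
method converges. Without symmetry, the largest order in a cycle determines
the tolerable angle through (\ref{eq:law}), and mixing in lower orders cannot
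improve this law. The tolerable angle decreases only logarithmically, and
orders 2 and 3 are safe below $60^\circ$. This supports the low orders chosen
in practice, although no cycle converges for every linear contraction.

Some gaps remain. The constant $c$ obtained here is extremely small, so Theorem
\ref{thm:conv} identifies a growth rate and should not be used to select an
order. The critical angles of ACX$^{3,2}$ and ACX$^{3,3,2}$ are only located
between $60^\circ$ and $69.3^\circ$, which leaves convergence for seven and
eight subspaces undecided. Finally, divergence from an open set has been proved
only for schemes with a single order $p\geq3$. For other cycles, the
construction provides particular starting points.

\begin{thebibliography}{99}

\bibitem[Badea and Seifert(2016)]{BS}
Badea, C. and Seifert, D. (2016). Ritt operators and convergence in the method
of alternating projections. \emph{Journal of Approximation Theory} 205:
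133--148.

\bibitem[Barzilai and Borwein(1988)]{BB}
Barzilai, J. and Borwein, J. M. (1988). Two-point step size gradient methods.
\emph{IMA Journal of Numerical Analysis} 8: 141--148.

\bibitem[Chernoff(1979)]{Chernoff}
Chernoff, P. R. (1979). Optimal Landau--Kolmogorov inequalities for dissipative
operators in Hilbert and Banach spaces. \emph{Advances in Mathematics} 34:
137--144.

\bibitem[Crouzeix and Palencia(2017)]{CP}
Crouzeix, M. and Palencia, C. (2017). The numerical range is a
$(1+\sqrt2)$-spectral set. \emph{SIAM Journal on Matrix Analysis and
Applications} 38: 649--655.

\bibitem[Dai et al.(2005)]{DLL}
Dai, Y.-H., Liao, L.-Z. and Li, D. (2005). An analysis of the Barzilai and
Borwein gradient method for unsymmetric linear equations. In
\emph{Optimization and Control with Applications}. Springer.

\bibitem[Delyon and Delyon(1999)]{DD}
Delyon, B. and Delyon, F. (1999). Generalization of von Neumann's spectral sets
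and integral representation of operators. \emph{Bulletin de la Soci\'et\'e
Math\'ematique de France} 127: 25--41.

\bibitem[Eisenstat et al.(1983)]{EES}
Eisenstat, S. C., Elman, H. C. and Schultz, M. H. (1983). Variational iterative
methods for nonsymmetric systems of linear equations. \emph{SIAM Journal on
Numerical Analysis} 20: 345--357.

\bibitem[Friedlander et al.(1999)]{Friedlander}
Friedlander, A., Mart\'inez, J. M., Molina, B. and Raydan, M. (1999). Gradient
method with retards and generalizations. \emph{SIAM Journal on Numerical
Analysis} 36: 275--289.

\bibitem[Gu(2026)]{Gu}
Gu, R. (2026). Doubly exponential convergence of the cyclic steepest descent
method for strictly convex quadratics in arbitrary dimensions.
arXiv:2609.25800.

\bibitem[Kahan(1975)]{Kahan}
Kahan, W. (1975). Spectra of nearly Hermitian matrices. \emph{Proceedings of
the American Mathematical Society} 48: 11--17.

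\bibitem[Kato(1961)]{Kato61}
Kato, T. (1961). Fractional powers of dissipative operators. \emph{Journal of
the Mathematical Society of Japan} 13: 246--274.

\bibitem[Kato(1971)]{Kato71}
Kato, T. (1971). On an inequality of Hardy, Littlewood, and P\'olya.
\emph{Advances in Mathematics} 7: 217--218.

\bibitem[Lepage-Saucier(2021)]{LS}
Lepage-Saucier, N. (2021). Alternating cyclic extrapolation methods for
optimization algorithms. arXiv:2104.04974.

\bibitem[McIntosh(1986)]{McIntosh}
McIntosh, A. (1986). Operators which have an $H_\infty$ functional calculus.
\emph{Proceedings of the Centre for Mathematical Analysis, Australian National
University} 14: 210--231.

\bibitem[Ra\"issouli et al.(2017)]{RMF}
Ra\"issouli, M., Moslehian, M. S. and Furuichi, S. (2017). Relative entropy and
Tsallis entropy of two accretive operators. \emph{Comptes Rendus
Math\'ematique} 355: 687--693.

\bibitem[Raydan(1993)]{Raydan}
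Raydan, M. (1993). On the Barzilai and Borwein choice of steplength for the
gradient method. \emph{IMA Journal of Numerical Analysis} 13: 321--326.

\bibitem[Raydan and Svaiter(2002)]{RS}
Raydan, M. and Svaiter, B. F. (2002). Relaxed steepest descent and
Cauchy-Barzilai-Borwein method. \emph{Computational Optimization and
Applications} 21: 155--167.

\bibitem[Swartworth et al.(2023)]{Swartworth}
Swartworth, W., Needell, D., Ward, R., Kong, M. and Jeong, H. (2023). Nearly
optimal bounds for cyclic forgetting. \emph{Advances in Neural Information
Processing Systems} 36.

\bibitem[Varadhan and Roland(2008)]{VR}
Varadhan, R. and Roland, C. (2008). Simple and globally convergent methods for
accelerating the convergence of any EM algorithm. \emph{Scandinavian Journal of
Statistics} 35: 335--353.

\bibitem[Yang and Yuan(2026)]{YY}
Yang, S. and Yuan, Y.-X. (2026). The sharp worst-case asymptotic rate of the
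Barzilai--Borwein method in $\R^d$ and Hilbert spaces. arXiv:2608.07839.

\end{thebibliography}

\appendix
\part*{Appendix}
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $L=\log X$, a real matrix. Applying (\ref{eq:pick}) to $\ee^{i\theta}X$
gives $\im L\succeq-\theta I$, and conjugation gives $\im L\preceq\theta I$.
Thus $\nm{K(L)}\leq\theta$. Differentiating $\nm{X^{it}w}^2$ in $t$ then shows
that
\begin{equation}
\ee^{-\theta|t|}\nm{w}\leq\nm{X^{it}w}\leq\ee^{\theta|t|}\nm{w}
\qquad(t\in\R,\ w\in\mathbb{C}^n).\label{eq:imag}
\end{equation}
This holds for any $\theta<\pi/2$ with $\angle X\leq\theta$.

The function $u(z)=\log\nm{X^zv}$ is subharmonic, with $u(0)=0$ and
$u(x+it)\leq u(x)+\theta|t|$. For real $x$, put $y=X^xv/\nm{X^xv}$. Then
$u'=\ip{H(L)y}{y}$ and $y'=(L-u'I)y$. With $f=(H(L)-u'I)y$,
\[
u''=2\nm{f}^2+2\ip{f}{K(L)y}\geq-\theta^2/2.
\]
So $u(x)+\theta^2x^2/4$ is convex and vanishes at zero. Comparing its values at
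$1$ and $1/\theta$ gives
\begin{equation}
u(1)\leq\theta\,u(1/\theta)+\theta/4.\label{eq:short}
\end{equation}

Next, $h(z)=-\frac2\pi\re(z\log z)$ is harmonic in the right half-plane and
continuous on its closure. It satisfies $h(it)=|t|$. Also $h(d+it)\geq h(d)$,
because the derivative in $t$ is $\frac2\pi\arg(d+it)$. Hence
$g(z)=h(z)+h(d-z)-h(d)$ is at least $|\im z|$ on both sides of the strip
$0\leq\re z\leq d$. The subharmonic function
\[
u(z)-\frac{\re z}{d}u(d)-\theta g(z)
\]
is nonpositive on these sides and grows at most like $|z|\log|z|$. By the
Phragm\'en--Lindel\"of principle, it is nonpositive in the strip. For
$0<x\leq d$,
\[
g(x)=\frac2\pi\left(x\log\frac dx+(d-x)\log\frac{d}{d-x}\right)
\leq\frac{2x}{\pi}\left(1+\log\frac dx\right).
\]
Taking $x=1/\theta$ and using (\ref{eq:short}), we find
\[
u(1)\leq\frac{u(d)}{d}+\frac{2\theta}{\pi}\left(\log(\theta d)+1+\frac\pi8\right).
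\]
Since $\ee^{1+\pi/8}<5$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
The matrices $X$ and $A^{it}$ commute. The quadratic form of $X$ in the new
inner product is therefore an average of numbers
$(A^{it}w)^\dagger X(A^{it}w)$, all of which lie in the sector. The comparison
of norms follows from (\ref{eq:imag}) and
\[
\left(\mathbb{E}\,\ee^{-2\theta|t|}\right)^{-1}\leq\mathbb{E}\,\ee^{2\theta|t|}
\leq2\ee^{\theta s/2}\leq\Lambda^2.
\]

Replacing $A$ by $X$ in the definition does not change $\nm{\cdot}_G$. Let
$L=\log X$ and $a=\theta/s$, so that the density of $t$ is proportional to
$\ee^{-2at^2}$. The Fourier transform of $t\mapsto\ee^{-at^2}X^{it}y$ is a
constant multiple of
\[
g(\xi)=\exp\left(-\frac{(L-\xi I)^2}{4a}\right)y.
\]
By Plancherel's theorem, $\nm{y}_G^2=C_a\int\nm{g(\xi)}^2d\xi$, where $C_a$
depends only on $a$. Completing the square gives
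$X^xg(\xi)=\ee^{x\xi+ax^2}g(\xi+2ax)$. Hence
\[
\ee^{2ax^2}\nm{X^xy}_G^2=C_a\int_{\R}\ee^{2x\xi}\nm{g(\xi)}^2d\xi.
\]
By H\"older's inequality, the right side is log-convex in $x$. Interpolating
between $0$ and $d$ gives (\ref{eq:interp}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seed}(i)]
We construct an orbit with $e_{k+P}=\rho e_k$. Such an orbit can be entered at
any phase, so assume $p_1=p$. For small $\varepsilon>0$, prescribe the steps
$\sigma_1=1$ and $\sigma_j=\varepsilon/j$ for $2\leq j\leq P$, and let
\[
R_\varepsilon(\lambda)=\prod_{j=1}^P(1-\sigma_j\lambda)^{p_j}.
\]
For an invertible matrix $D$ and a vector $f$, define $f_1=f$,
$f_{j+1}=(I-\sigma_jD)^{p_j}f_j$, $v_j=(\sigma_jD)^{p_j}f_j$ and
\[
\gamma_j(D,f)=\ip{(\sigma_jD)^{-1}v_j}{v_j}-\nm{v_j}^2.
\]
Suppose that $H(D)\succ0$, $R_\varepsilon(D)=\rho I$, $f\neq0$ and
$\gamma(D,f)=0\in\R^P$. By (\ref{eq:lin}), ACX started with error $f$ takes the
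prescribed steps and returns to $\rho f$. The vector $\gamma$ is quadratic in
$f$ and additive under direct sums. It is thus enough to find blocks $D_l$ with
$\angle D_l<\theta$ and $R_\varepsilon(D_l)=\rho I$, and nonzero vectors whose
values of $\gamma$ have the origin in their convex hull.

The eigenvalues of $A_0$ are simple roots of $R_0-\rho$. Keep its eigenvectors
and move each eigenvalue to the nearby root of $R_\varepsilon-\rho$. This gives
a real matrix $D_1$ that tends to $A_0$ as $\varepsilon\rightarrow0$. For fixed
$f$ and $v=A_0^pf$,
\[
\gamma(D_1,f)\rightarrow\left(\ip{(A_0^{-1}-I)v}{v},0,\dots,0\right),
\]
and the first entry can have either sign.

For $2\leq l\leq P$, observe that
\[
\varepsilon^p\left(R_\varepsilon(z/\varepsilon)-\rho\right)\rightarrow
(-z)^p\prod_{j=2}^P(1-z/j)^{p_j}.
\]
The polynomial on the left therefore has a real monic factor that tends to
$(z-l)^{p_l}$. The companion matrix of this limit is similar over $\R$ to
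$G_l=lI+\nu U$, where $U$ is the nilpotent Jordan block of size $p_l$ and
$\nu>0$ is fixed so small that $\angle G_l<\theta$. Apply the same similarity
to the companion matrix of the factor, and divide by $\varepsilon$. The
resulting matrix $D_l$ satisfies $R_\varepsilon(D_l)=\rho I$ and
$\varepsilon D_l\rightarrow G_l$.

Start this block at $\varepsilon^pf$. Then $v_1\rightarrow G_l^pf$,
$f_2\rightarrow(-G_l)^pf$, and $\sigma_jD_l\rightarrow G_l/j$ for $j\geq2$. So
$\gamma(D_l,\varepsilon^pf)$ has a finite limit. Its entries after the $l$th
vanish, because $(I-G_l/l)^{p_l}=0$. Its $l$th entry is
$\ip{(lG_l^{-1}-I)w}{w}$, where $w$ is an invertible linear image of $f$. The
matrix $lG_l^{-1}-I$ is nilpotent and nonzero, so its symmetric part is nonzero
with zero trace. This entry can thus have either sign.

We have obtained limit vectors $t_l^\pm$, $1\leq l\leq P$, whose $l$th entry
has the indicated sign and whose later entries vanish. A nonzero linear form
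whose first nonzero coefficient is the $l$th takes opposite signs on $t_l^+$
and $t_l^-$. Hence the origin is interior to the convex hull of these $2P$
vectors, and this remains true for small $\varepsilon>0$. Take for $A$ the
direct sum of two copies of each $D_l$, and scale the starting vectors by the
square roots of the convex weights.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seed}(ii)]
Let $B=A_0^{-1}$ and $E=(B-I)^{-1}$. Define the quadratic forms
\[
q_1(v)=\ip{(B-I)v}{v},\qquad
q_2(v)=\frac{d}{dt}\,q_1(\ee^{tE}v)\Big|_{t=0}.
\]
Choose $v$ with $q_1(v)>0$, and let $\phi(t)=q_1(\ee^{tE}v)$. The eigenvalues
$-1+1/(1-\lambda)$ of $E$ are simple and lie on a circle centered at $-1$. Two
of them have the same real part only if they are conjugate. As
$t\rightarrow\infty$, and again as $t\rightarrow-\infty$, the direction of
$\ee^{tE}v$ therefore approaches an invariant subspace of dimension at most
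two. On such a subspace, $B$ has a positive definite symmetric part and trace
less than one, so $q_1$ is negative definite. Thus $\phi(0)>0$, while
$\phi(t)<0$ for large $|t|$.

It follows that no nontrivial combination $a_1q_1+a_2q_2$ is nonnegative. If
$a_2=0$, this would prevent $\phi$ from changing sign. If $a_2\neq0$, it would
make $\ee^{a_1t/a_2}\phi(t)$ monotone. So the origin is interior to the convex
hull of $\{(q_1(v),q_2(v)):\nm{v}=1\}$. Pass to the direct sum $A$ of three
copies, keeping the notation. By Carath\'eodory's theorem, there is a unit
vector $\bar v$ with $q_1(\bar v)=0$ and $0<q_2(\bar v)<1/p$.

Write $\delta(v)=q_1(v)/\nm{v}^2$. In terms of $v=A^pe_k$, the step length is
$1+\delta(v)$ and one iteration maps $v$ to $\rho\Psi(v)$, where
$\Psi(v)=(I-\delta(v)E)^pv$. As $v\rightarrow\bar v$,
\[
\delta(\Psi(v))=\left(1-pq_2(\bar v)+o(1)\right)\delta(v),\qquad
\nm{\Psi(v)-v}=O(|\delta(v)|).
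\]
As long as a $\Psi$-orbit remains in a small fixed ball around $\bar v$,
$|\delta|$ decreases geometrically. Its total displacement is then at most a
constant times the initial value of $|\delta|$. Orbits starting close enough to
$\bar v$ never leave the ball, and their errors grow like $|\rho|^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}(c) for ACX$^2$]
For large $\tau$, let $z_1$ and $z_2$ be the roots of $(z-1)(z-\tau)=iz^2$, with
$z_2\rightarrow1$ as $\tau\rightarrow\infty$. They are nonreal and their sum is
$(\tau+1)(1+i)/2$, so $2\re z_1=\tau-1+o(1)$. Let $C$ be the model matrix with
diagonal blocks $D(z_1)$ and $D(z_2)$. Its eigenvalues are the four roots of
$(z-1)^2(z-\tau)^2=-z^4$. For real $a$ and $b$, set
\[
v=(a\sqrt\tau,0,5,b)\T,\qquad v'=(I-\tau C^{-1})^2v.
\]
We have $D(z_1)^{-1}=O(1/\tau)$. The upper right block of $C^{-1}$ is
$Z=-2D(z_1)^{-1}u_1u_2\T D(z_2)^{-1}=O(\tau^{-1/2})$, and its first row is zero.
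The upper half of $v'$ equals $\tau^2ZD(z_2)^{-1}(5,b)\T+O(\tau^{1/2})$. Its two
entries are thus $O(\tau^{1/2})$ and $O(\tau^{3/2})$. The lower half of
$v'/\tau^2$ tends to $D(1)^{-2}(5,b)\T=(2b-5,3b-10)\T$. Using $H(C)=uu\T$, we
obtain
\begin{align*}
\tau^{-1}\left(\ip{Cv}{v}-\tau\nm{v}^2\right)&\rightarrow10\sqrt2\,a-a^2-25-b^2,\\
\tau^{-4}\left(\ip{Cv'}{v'}-\nm{v'}^2\right)&\rightarrow(2b-5)^2-(3b-10)^2,
\end{align*}
as quadratic polynomials in $(a,b)$. The limits vanish at
$(a,b)=(5\sqrt2+4,3)$, where their Jacobian determinant is $-80$. Fix $\tau$ so
large that the left sides also have a nondegenerate common zero.

For small $\varepsilon>0$, take the roots of
$(z-1)^2(z-\tau)^2=-(1+\varepsilon)z^4$, subtract $\varepsilon$ from each, and
form their model matrix. Add $\varepsilon I$ and call the result $B$. Then
$H(B)\succ0$, and $B\rightarrow C$ as $\varepsilon\rightarrow0$. The common zero
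persists when $C$ is replaced by $B$. For $A=B^{-1}$ and $e_0=A^{-2}v$, the
first two step lengths are $\tau$ and $1$. By the Cayley--Hamilton theorem,
$(I-A)^2(I-\tau A)^2=-(1+\varepsilon)I$. Hence $e_{k+2}=-(1+\varepsilon)e_k$ for
all $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Complexify the subspaces and take $0\neq w\in V$. Put $s_0=0$ and
$s_j=w-\Pi_j\cdots\Pi_1w$. The difference $d_j=s_j-s_{j-1}$ is orthogonal to
$M_j$. Hence $w^\dagger d_j=s_j^\dagger d_j$ and $w^\dagger d_m=0$, so that
\[
w^\dagger(I-F)w=\Sigma-\zeta,\qquad
\Sigma=\sum_{j=1}^{m-1}\nm{s_j}^2,\qquad
\zeta=\sum_{j=2}^{m-1}s_j^\dagger s_{j-1}.
\]
Here $\Sigma>0$ because $w\notin M$. The adjacency matrix of a path with $m-1$
vertices has largest eigenvalue $2\cos(\pi/m)$, which is simple and has a
positive eigenvector. Therefore
\[
|\zeta|\leq\sum_{j=2}^{m-1}\nm{s_j}\nm{s_{j-1}}\leq\cos(\pi/m)\,\Sigma,
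\]
and $|\arg(\Sigma-\zeta)|\leq\arcsin\cos(\pi/m)=\theta_m$. Equality would
require a nonreal $\zeta$ and equality throughout the last display. This forces
$s_1\neq0$ and makes $s_2$ a nonreal multiple of $s_1$. Then $d_2$ is a nonzero
multiple of $d_1$, and so is orthogonal to both $M_1$ and $M_2$. But
$d_2=\Pi_1w-\Pi_2\Pi_1w\in M_1+M_2$, a contradiction. The strict bound follows
by compactness.

For the converse, let $A$ have size $n$. Consider the subspaces
\[
M_j=\{(y,\sqrt\varepsilon X_jy):y\in\R^n\}\subset\R^n\times\R^{n(m-1)},
\]
with $X_0=X_m=0$, and let $\Gamma_{jl}=X_j\T X_l$. In the coordinate $y$, the
projection from $M_{j-1}$ to $M_j$ is
$(I+\varepsilon\Gamma_{jj})^{-1}(I+\varepsilon\Gamma_{j,j-1})$. Thus $I-F$ acts
on $M_m=\R^n\times\{0\}$ as $\varepsilon\Phi_\varepsilon(\Gamma)$, where $\Phi$
is smooth in $(\varepsilon,\Gamma)$ near $\varepsilon=0$ and
\[
\Phi_0(\Gamma)=\sum_{j=1}^{m-1}\Gamma_{jj}-\sum_{j=2}^{m-1}\Gamma_{j,j-1}.
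\]
Every positive definite block matrix $\Gamma=(\Gamma_{jl})_{1\leq j,l<m}$ comes
from some choice of the $X_j$. Since $m\geq3$, the linear map $\Phi_0$ sends the
symmetric block matrices onto all $n\times n$ matrices. By the implicit function
theorem, it is enough to find $\Gamma\succ0$ with $\Phi_0(\Gamma)=A$. The
invertibility of $A$ then gives $M=\{0\}$ and $V=M_m$.

The numbers $c_j=\sin(j\pi/m)\ee^{ij\pi/m}$ satisfy
\[
\sum_{j=1}^{m-1}|c_j|^2-\sum_{j=2}^{m-1}\bar c_jc_{j-1}
=\sin(\pi/m)\,\ee^{i\theta_m}\sum_{j=1}^{m-1}|c_j|^2.
\]
Rescale them so that this expression equals $\ee^{i\theta_m}$. Since
$\angle A<\theta_m$, the Hermitian matrix
\[
Z=\frac{H(A)-(m-1)\nu I}{\cos\theta_m}-\frac{iK(A)}{\sin\theta_m}
\]
is positive definite for small $\nu>0$. The block matrix $(\bar c_jc_lZ)_{j,l}$
is positive semidefinite, and so is its entrywise real part. Let $\Gamma$ be
this real part plus $\nu I$. Then $\Gamma\succ0$. Moreover, $\Phi_0(\Gamma)$ is
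$(m-1)\nu I$ plus the entrywise real part of $\ee^{i\theta_m}Z$, which sums to
$H(A)+K(A)=A$.
\end{proof}

\end{document}
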